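# Trading Local Junction Trees for Cluster Size in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing frameworks for lazy inference in Multiply Sectioned Bayesian Networks give an agent either one local junction tree or a separate structure for each adjacent agent. We determine the tradeoff between these extremes. Consider an agent whose local graph, including the domains of incoming potentials, has bounded treewidth. It has $n$ outgoing linkages of at most $s$ variables, for fixed $s\ge2$, and each must be contained in a cluster of some local junction tree. We prove that with $t\le n^{1-1/s}$ junction trees, the optimal worst-case cluster size is $\Theta(n/t^{s/(s-1)}+\log\log n)$. The second term disappears when the local graph has bounded pathwidth. The lower bounds hold even for networks that are trees.

## 1.1 Introduction

In a Multiply Sectioned Bayesian Network (MSBN) [15], an agent sends its belief to an adjacent agent through small sets of shared variables called linkages. Each linkage obtains its potentials from a cluster that contains it, called its host. Two frameworks combine this scheme with lazy propagation [12]. Xiang and Jensen [17] compile one local structure for each adjacent agent and one more for queries. Xiang and Chen [16] compile a single local junction tree (JT), which simplifies control and can save space. It was observed in [17] that a single JT tends to be denser, so that the choice involves a tradeoff. Later work has reduced the propagation performed within the single JT [9]. To our knowledge, the tradeoff has not been quantified, and intermediate numbers of JTs have not been considered.

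In this work, we ask how many local JTs an agent needs to keep its clusters small. We assume that its local graph, including the domains of incoming potentials, has bounded treewidth, and that its $n$ outgoing linkages have at most $s$ variables each, for fixed $s\ge2$. With $t\le n^{1-1/s}$ JTs, we show that the best cluster size that can be guaranteed is

$$\Theta\!\left(\frac{n}{t^{s/(s-1)}}+\log\log n\right).$$

Hence one JT can be exponentially expensive, while one JT per linkage is far more than necessary. For linkages of two variables, doubling the number of JTs divides the first term by four, and $\sqrt n$ JTs bring the cluster size down to $O(\log\log n)$. The term $\log\log n$ is necessary in general. It arises because a binary tree and a ternary tree cannot be cut repeatedly in the same proportions by few cuts. When the linkage trees are derived from a common local JT, we also obtain a bound that depends on the number of adjacent agents and not on the size of their interfaces.

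The closest results come from outside probabilistic inference. Two trees joined at their leaves can have linear treewidth [10], which is essentially the case $t=1$. The upper bound for a chain with $s=2$ and constant cluster size is suggested by the Erdős–Szekeres theorem [7] (Section 1.3.2). Budzinski and Sénizergues [5] proved that two random binary trees with $n$ leaves typically agree on at most $n^{1/2-\varepsilon}$ leaves. We borrow their strategy of improving a counting bound through a loss at every scale. Their result concerns isomorphic subtrees, whereas we must exclude all JTs of a given cluster size and determine how the loss depends on that size.

Section 1.2 reviews local structures, and Section 1.3 presents inference with several JTs. Section 1.4 shows how to compile them, and Section 1.5 proves the lower bounds. Readers are assumed to be familiar with Shafer-Shenoy propagation [14].

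## 1.2 Overview of Local Structures

A *JT over* a set of variables is a tree whose nodes are labeled by subsets, called *clusters*, such that the nodes containing any one variable form a non-empty subtree. Clusters need not be maximal or distinct. The *separator* of a link is the intersection of its two clusters. The *width* of a JT is the size of its largest cluster. A *JT of a graph* $G$ has a cluster containing each link of $G$, and hence one containing each complete set of $G$.

We focus on an agent $A$ with subdomain $N$. It has adjacent agents $A_1,\dots,A_k$ and shares the d-sepset $I_j$ with $A_j$. Its *local graph* $G$ connects two variables whenever they occur together in a potential that $A$ holds or may receive. Let $B_j$ be the product of the potentials of $A$ and those received from agents other than $A_j$. The message to $A_j$ must represent $\sum_{N\setminus I_j}B_j$.

An *outgoing linkage tree* $L_j$ is a JT over $I_j$ such that this marginal factorizes over the clusters of $L_j$, whatever the probability tables are. Its clusters are the *outgoing linkages*. As in [17], the two directions of a hyperlink may use different linkage trees.

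Throughout, $s\ge2$ and $w\ge2$ are fixed. Outgoing linkages have at most $s$ variables, and $G$ has a JT $T$ of width at most $w$. We use $c$, $C$ and $W_0$ for positive constants that depend only on $s$ and $w$ and may differ between statements. We write $\log$ for the logarithm to base 2.

For a set $U$ of nodes of a JT, let $\partial U$ be the set of links with exactly one end in $U$. Let $N(U)$ be the union of the clusters in $U$, and let $\sigma(U)$ be the union of the separators on $\partial U$. A variable that occurs both inside and outside $U$, or in two components of $U$, belongs to $\sigma(U)$.

## 1.3 Lazy Inference With Several JTs

### 1.3.1 Banks

**Definition 1** *A* `bank` *is a set of JTs of $G$ such that each outgoing linkage is contained in a cluster, its* `host`*, of at least one of them. The* `width` *of the bank is the largest width of its JTs.*

The local JT of [16] is a bank with one member. The framework of [17] is analogous to a bank with one member per adjacent agent, although its message structures are forests that omit the recipient's potentials.

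The following algorithm is the message computation of [16], with hosts allowed to lie in different JTs.

**Algorithm 1 (SendFromBank)** *To send a message to $A_j$, agent $A$ does the following:*

*(1) In each JT that hosts a linkage of $L_j$, assign each factor of $B_j$ to a cluster containing its domain, and perform a full lazy propagation.*

*(2) For each linkage $Q$ of $L_j$, obtain the marginal onto $Q$ from its host.*

*(3) Direct $L_j$ away from a root. Divide the marginal at each non-root linkage by its parent's marginal onto their separator, with $0/0=0$. Send these quotients and the root marginal to $A_j$.*

The following proposition says that the message is exact.

**Proposition 2** *The product of the potentials sent by SendFromBank is $\sum_{N\setminus I_j}B_j$.*

Proof:

Every JT in step (1) propagates the same product $B_j$. Hence step (2) yields the marginals of $B_j$, whichever JTs are used [14]. A non-negative function that factorizes over a JT is the product of its cluster marginals divided by the product of its separator marginals [11]. Apply this to $\sum_{N\setminus I_j}B_j$ and $L_j$. □

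Communication with these messages is Shafer-Shenoy propagation on the hypertree. After it, any member of the bank can answer local queries exactly.

### 1.3.2 Banks: An Example

Let $G$ be the chain $x_1-x_2-\dots-x_{2n}$. For a permutation $\pi$, let the linkages be $\{x_j,x_{n+\pi(j)}\}$, $j=1,\dots,n$. A single JT must triangulate the chain together with an arbitrary matching between its halves.

Suppose that $\pi$ is monotone on a set of indices. Sweep one pointer along each half of the chain, moving one pointer at a time, so that they visit the corresponding linkages in turn. Each move defines a cluster of three variables. Adding $x_n$ to all clusters gives a JT of $G$ of width at most 4 that hosts these linkages. By repeated use of [7], $\pi$ splits into $O(\sqrt n)$ monotone subsequences. Hence $O(\sqrt n)$ JTs of width 4 suffice.

This argument relies on the linear order of the chain. Moreover, for linkages of $s$ variables, iterating it only guarantees a group of $n^{1/2^{s-1}}$ linkages. Below, we obtain groups of about $n^{1/s}$ linkages by a different method.

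## 1.4 Compiling a Bank

We list each linkage $Q$ as $(x_1,\dots,x_s)$, repeating variables if necessary. For each position $i$, we choose a node $Q^i$ of $T$ that contains $x_i$ and call it a *terminal* of $Q$. By replacing nodes with chains of copies, we may assume that $T$ has degree at most 3 and that all terminals are distinct. If $T$ is a chain, it remains one.

### 1.4.1 Simultaneous Bisection

For any non-negative weight on its nodes, a tree has a *centroid*: a node whose removal leaves components of at most half the total weight. The following lemma says that several weights can be nearly halved at once by cutting few links. Its proof uses the rounding method of Beck and Fiala [3].

**Lemma 3** *Let $T$ be a tree of degree at most 3, and let $\omega_1,\dots,\omega_q$ assign weights in $[0,3]$ to its nodes. Let $h\ge1$ be an integer and $\delta=q^22^{-h}$. There is a node set $Z$ with $|\partial Z|\le3qh$ such that, for each $i$, both $Z$ and its complement have $\omega_i$-weight at most*

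$$(1/2+\delta)\,\omega_i(T)+3q.$$

*If $T$ is a chain, this holds with $\delta=0$.*

Proof:

Discard weights that are identically zero, and put $\nu=\sum_i\omega_i/\omega_i(T)$. We maintain a partition of $T$ into connected pieces $P$, with coefficients $\lambda_P\in[0,1]$, such that

$$\sum_P\lambda_P\,\omega_i(P)=\omega_i(T)/2\quad\text{for all } i,$$

and at most $q$ coefficients are fractional. Initially, $T$ is the only piece and has coefficient $1/2$.

In one round, cut each fractional piece at the links incident to a $\nu$-centroid of that piece. The new pieces inherit its coefficient. While more than $q$ coefficients are fractional, the homogeneous equations have a non-zero solution supported on them. Move along this solution until another coefficient becomes 0 or 1.

After $h$ rounds, at most $3qh$ links have been cut. Each fractional piece $P$ is a single node or satisfies $\nu(P)\le q2^{-h}$. In either case, $\omega_i(P)\le3+q2^{-h}\omega_i(T)$. The union $Z$ of the pieces with coefficient 1 is therefore as required.

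For a chain, we use the necklace theorem [1]: $q$ atomless finite measures on an interval can be halved simultaneously by making at most $q$ cuts and distributing the subintervals between two sides. Spread the weights of each node over a unit interval and apply the theorem. Give each node to the side on which its interval begins. Then $|\partial Z|\le q$, and each weight differs from one half of its total by at most $3q$. □

### 1.4.2 Assembling JTs

Let $W$ be the target width. A family $F$ of linkages *fits* a node set $U$ of $T$ if there is a JT over $N(U)$, of width at most $W$, in which each of the following is contained in a cluster: every cluster of $U$, every member of $F$, and $\sigma(U)$. A family that fits all of $T$ is hosted by one JT of $G$.

**Lemma 4** *(a) If all terminals of $F$ lie in $U$ and $w+w|\partial U|+s|F|\le W$, then $F$ fits $U$.*

*(b) Let $F$ fit $U$ and $F'$ fit $U'$, where $U\cap U'=\emptyset$ and $w(|\partial U|+|\partial U'|)\le W$. Then $F\cup F'$ fits $U\cup U'$.*

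Proof:

For (a), add $\sigma(U)$ and all variables of $F$ to every cluster of $U$. Connect the components of $U$ into a tree arbitrarily. If $U$ is empty, use one empty cluster.

For (b), create a cluster $\sigma(U)\cup\sigma(U')$. Link it to a cluster containing $\sigma(U)$ in the first JT and to one containing $\sigma(U')$ in the second. The result is a JT because $N(U)\cap N(U')\subseteq\sigma(U)\cap\sigma(U')$. The new cluster contains $\sigma(U\cup U')$. □

### 1.4.3 Grouping Linkages

Suppose that the $s$ positions have their terminals in $s$ disjoint parts of $T$. Halving each part suitably divides the linkages into $2^s$ nearly equal families. Two families that use opposite halves everywhere can share JTs. Hence, dividing the number of linkages by $2^s$ costs only a factor $2^{s-1}$ in the number of JTs. This gives the exponent $1-1/s$, which is also familiar from geometric partitions [13]. To keep boundaries small during the recursion, we halve them too, as in the layout method of [4].

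We use the parameters

$$q=2^s,\qquad h=\left\lfloor\frac{W}{100wsq}\right\rfloor,\qquad D=24qh,\qquad b=\frac W{2s},\qquad\rho=\frac12+\delta,$$

with $\delta$ as in Lemma 3. We choose $W_0$ so that $W\ge W_0$ implies $h\ge1$ and $\rho\le3/4$.

A *task* consists of a family $F$ of linkages, a partition of the positions $\{1,\dots,s\}$ into non-empty blocks $J_1,\dots,J_g$, and disjoint node sets $R_1,\dots,R_g$. We require that $|\partial R_l|\le D$, and that $Q^i\in R_l$ whenever $Q\in F$ and $i\in J_l$. The following algorithm partitions $F$ into a list of groups.

**Algorithm 2 (GroupLinkages)** *Given a task, do the following:*

*(1) If $|F|\le12q+b$, return the single group $F$.*

*(2) Choose a position $i_l$ in each block $J_l$. For $l=1,\dots,g$ in turn, split $R_l$ into halves $R_l^0$ and $R_l^1$ as follows:*

*(2.1) For each $a\in\{0,1\}^{l-1}$, let $F_a$ consist of those $Q\in F$ with $Q^{i_r}\in R_r^{a_r}$ for all $r<l$. Define a weight that is 1 on the terminals $Q^{i_l}$ with $Q\in F_a$, and 0 elsewhere.*

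*(2.2) Define a boundary weight that counts, at each node of $R_l$, its links in $\partial R_l$, and is 0 elsewhere.*

*(2.3) Apply Lemma 3 to these at most $q$ weights. Put $R_l^0=R_l\cap Z$ and $R_l^1=R_l\setminus Z$.*

*(3) The pattern of a linkage is the vector in $\{0,1\}^s$ that records the half containing each terminal. For each of the $2^s$ patterns, call GroupLinkages on the linkages with that pattern, the blocks refined by the pattern, and the halves that the pattern uses.*

*(4) Call a pattern pure if it is constant on every block. For each pair of complementary pure patterns, unite their two lists term by term, padding the shorter with empty groups. Return the resultant groups and the groups of all other patterns.*

The following theorem bounds the number of JTs produced.

**Theorem 5** *Let $G$ have a JT $T$ of width at most $w$, and let there be at most $n$ linkages, each of at most $s$ variables. For $W_0\le W\le n$, there is a bank of width at most $W$ with at most*

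$$C\,(n/W)^{1-1/s+2^{-cW}}$$

*JTs. If $T$ is a chain, $C(n/W)^{1-1/s}$ JTs suffice.*

Proof:

First, the calls in step (3) are tasks. A link leaving a half of $R_l$ is counted by the boundary weight of that half or belongs to $\partial Z$. The number of such links is at most $\frac34D+3q+3qh\le D$.

Next, define $F_a$ as in step (2.1) for all $a$ of length at most $g$. If $a'$ extends $a$ by one bit, then $|F_{a'}|\le\rho|F_a|+3q$. Since $\rho\le3/4$, this gives $|F_{a'}|-12q\le\rho(|F_a|-12q)$. The family $F'$ of a pure pattern is contained in some $F_a$ with $a$ of length $g$. Hence

$$|F'|-12q\le\rho^g(|F|-12q).\tag{1}$$

Every other pattern increases the number of blocks, so the recursion terminates.

We show by induction that each returned group fits $U=R_1\cup\dots\cup R_g$. We have $wsD\le0.24W$ and $w+12qs\le0.13W$. In step (1), it follows that

$$w+w|\partial U|+s|F|\le w+wsD+12qs+W/2\le W,$$

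and Lemma 4(a) applies. In step (4), let $U'$ be the union of the halves used by a pattern. Both $U'$ and $U\setminus U'$ are unions of at most $s$ halves, so each has at most $sD$ boundary links. If the pattern is pure, the groups of its complement fit $U\setminus U'$. In any case, the empty family fits both $U'$ and $U\setminus U'$. Lemma 4(b) completes the induction.

It remains to count the groups. Put

$$\alpha=\frac{1-1/s}{\log(1/\rho)}<3,\qquad K_s=8^s,\qquad K_g=\frac{2^sK_{g+1}}{1-2^{-1/s}}\quad(g<s).$$

We claim that a task with $g$ blocks and $|F|\le12q+xb$, where $x\ge2^{-s}$, returns at most $K_gx^\alpha$ groups. If step (1) applies, this holds because $K_gx^\alpha\ge1$. Otherwise $x>1$, and so $\rho^gx\ge2^{-s}$. By (1) and induction, the pure patterns contribute at most

$$2^{g-1}K_g(\rho^gx)^\alpha=2^{g/s-1}K_gx^\alpha$$

groups. If $g=s$, all patterns are pure and the claim follows. If $g<s$, this contribution is at most $2^{-1/s}K_gx^\alpha$, and the other patterns contribute at most $2^sK_{g+1}x^\alpha$. The sum is at most $K_gx^\alpha$.

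Apply the claim to all linkages, with one block, $R_1$ equal to all of $T$, and $x=2sn/W$. Each group is hosted by one JT of $G$ of width at most $W$. Since $\log(1/\rho)\ge1-3\delta$ and $\delta\le1/4$, we have $\alpha\le1-1/s+12\delta$. Finally, $12\delta\le2^{-cW}$ for suitable $c$ and $W_0$, and $\delta=0$ for a chain. □

Note that the proof treats linkages as arbitrary sets of at most $s$ variables. The theorem therefore applies equally to a fixed collection of joint queries in a single-agent Bayesian network.

### 1.4.4 Large D-sepsets

When d-sepsets are large, the number $n$ of linkages can far exceed the number $k$ of adjacent agents. For linkage trees of the following kind, the bound can be made independent of $n$.

**Definition 6** *A linkage tree* `follows` *$T$ if its linkages can be assigned node-disjoint subtrees of $T$ such that each linkage is contained in the union of the clusters of its subtree.*

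For instance, contract every link of $T$ whose separator contains a variable outside $I_j$, and then delete all variables outside $I_j$. Each deleted variable is confined to one merged cluster. Hence the result is an outgoing linkage tree, and it follows $T$.

The proof below reuses JTs after logarithmically many levels of a recursion. Davies and McCarty [6] reuse colors in a similar way for circle graphs.

**Theorem 7** *Let all $k$ outgoing linkage trees follow a JT $T$ of $G$ of width at most $w$, and let their linkages have at most $s$ variables. For $W_0\le W\le k$, there is a bank of width at most $W$ with at most*

$$C\,(k/W)^{1-1/s+2^{-cW}}\log k$$

*JTs.*

Proof:

Choose the terminals of each linkage in its subtree. When a node is replaced by copies, all copies join the subtrees that contained it. Each node then lies in the subtrees of at most $k$ linkages.

We decompose $T$ into *regions*. The region of depth 0 is $T$. In each region $R$ we choose a pivot node, and the components left by its removal are the regions of the next depth. The *batch* of $R$ consists of the linkages whose subtrees lie in $R$ and contain its pivot. The batches partition the linkages, and each has at most $k$ members.

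At even depth, the pivot is a centroid for the boundary weight of $R$. By induction, $|\partial R|\le4$ at even depth and $|\partial R|\le3$ at odd depth.

In a region $R$ of depth $d$, give each terminal from a batch of depth $e<d$ the *age weight* $(5/4)^{d-e}$. Let $m(R)$ be the total age weight in $R$. At odd depth, the pivot is a centroid for this weight. A child $R'$ of $R$ then satisfies

$$m(R')\le\tfrac54\big(m(R)+sk\big)\ \ (d\text{ even}),\qquad m(R')\le\tfrac54\big(m(R)/2+sk\big)\ \ (d\text{ odd}).$$

By induction, $m(R)\le10sk$ at even depth and $m(R)\le14sk$ at odd depth. Let $\Lambda=O(\log k)$ be the least integer with $(5/4)^\Lambda>14sk$. No region contains a terminal from a batch $\Lambda$ levels above it.

For a region $R$, let $R_1,\dots,R_r$ be its descendants $\Lambda$ levels below. In the subtree $R$, contract each $R_i$ to one node with cluster $\sigma(R_i)$, and then add $\sigma(R)$ to every cluster. The result $T_R$ is a JT of width at most $8w$ that retains all terminals of the batch of $R$. Apply Theorem 5, with $8w$ in place of $w$, to the graph obtained by completing the clusters of $T_R$. It partitions the batch into $t'\le C(k/W)^{1-1/s+2^{-cW}}$ groups. Each is hosted by a JT of width at most $W$ that also covers every cluster of $T_R$. We allow empty groups, so that $t'$ is the same for all regions.

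Fix $0\le e<\Lambda$ and $1\le g\le t'$. Let $F$ be the union of the $g$th groups of all regions whose depth is $e$ modulo $\Lambda$. For each such region $R$, the members of $F$ whose subtrees lie in $R$ fit $R$. To see this, proceed upwards from the deepest regions. Take the JT for the $g$th group of $R$, and attach the JT already obtained for each $R_i$ by linking two clusters that contain $\sigma(R_i)$. This is valid because the JT for $R_i$ shares only variables of $\sigma(R_i)$ with the others.

Finally, contract the regions of depth $e$ in $T$ and attach their JTs in the same way. We obtain one JT of $G$ that hosts $F$. The $\Lambda t'$ choices of $(e,g)$ give the bank. □

## 1.5 Optimality

### 1.5.1 A Family of MSBNs

Let $W_0\le W\le n$. Take disjoint rooted trees $Y_1,\dots,Y_s$, each with between $n^3$ and $3n^3$ leaves, in one of two ways:

- In the *branching case*, $Y_2$ is a complete ternary tree and the others are complete binary trees. We link their roots in a path.
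- In the *chain case*, each $Y_i$ is a path, rooted at one end, with a leaf attached to every node. We link these paths end to end.

Each $Y_i$ has degree at most 4 and at most $6n^3$ nodes. The resultant tree $G$ has a JT of width 2, which can be taken to be a chain in the chain case. The subnet of $A$ is $G$ directed away from the root of $Y_1$, with binary variables.

For $j=1,\dots,n$ and each $i$, choose a leaf $x_{j,i}$ of $Y_i$ uniformly and independently. Put $I_j=\{x_{j,1},\dots,x_{j,s}\}$. The chosen leaves are all distinct with probability at least $1-s/(2n)\ge3/4$. When they are, let the subnet of $A_j$ consist of $I_j$ and one private child for each variable in $I_j$. This defines an MSBN whose hypertree is a star and whose DAG is a tree. The lazy message from $A_j$ consists of single-variable potentials, so the local graph of $A$ is $G$.

Every outgoing linkage tree for $A_j$ has $I_j$ itself as a linkage. Otherwise, two variables $x,y\in I_j$ would share no linkage, and would always be independent given the rest of $I_j$. This fails when the root is uniform, the rest of $I_j$ are independent fair coins, and all other variables copy their parents.

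Hence $A$ must host the $n$ sets $I_j$. With one JT per adjacent agent, width $s+2$ suffices. We call $S\subseteq\{1,\dots,n\}$ *hostable* if the leaves $x_{j,i}$ with $j\in S$ are distinct and one JT of $G$ of width at most $W$ hosts $I_j$ for all $j\in S$. We shall bound the size of hostable sets.

### 1.5.2 Counting Hostable Sets

Put $M=400W$. A *cylinder* of $Y_i$ is the set of leaves at or below one of its nodes. A set of leaves is *simple* if it is the symmetric difference of at most $M$ cylinders. A *box* is a product $X=X_1\times\dots\times X_s$ of simple sets, one from each $Y_i$. Its measure is $\mu(X)=\prod_i\mu_i(X_i)$, where $\mu_i$ is the uniform distribution on the leaves of $Y_i$. An index $j$ *lies in* $X$ if $(x_{j,1},\dots,x_{j,s})\in X$.

The following lemma says that a JT of small width cuts all trees $Y_i$ in a coordinated way.

**Lemma 8** *Let $S$ be hostable. There is a rooted tree with a box $X^v$ at each node $v$ such that the following hold, where $S_v$ is the set of members of $S$ lying in $X^v$.*

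*(a) The box at the root has measure 1.*

*(b) If $|S_v|\ge48$, then $v$ has two children $u,u'$. Each $X^v_i$ is the disjoint union of $X^u_i$ and $X^{u'}_i$. The set $S_v$ is the disjoint union of $S_u$ and $S_{u'}$, each of size at most $\frac34|S_v|$.*

Proof:

Take a JT of width at most $W$ that hosts $I_j$ for all $j\in S$. By copying clusters, make its degree at most 3 and its hosts distinct. Give each variable a *home* node that contains it. For $j\in S$, let the home of $x_{j,i}$ be the host of $I_j$. For a node set $R$, let $X_i(R)$ be the set of leaves of $Y_i$ whose homes are in $R$.

Suppose that exactly one end of a link of $Y_i$ has its home in $R$. Some cluster contains both ends, so one end occurs both inside and outside $R$ and belongs to $\sigma(R)$. Hence there are at most $4W|\partial R|$ such links. The set $X_i(R)$ is the symmetric difference of the cylinders below these links and, if the root of $Y_i$ has its home in $R$, the root cylinder. It is therefore simple when $|\partial R|\le96$. An index $j\in S$ lies in the resultant box exactly when its host is in $R$.

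Start with the set of all nodes. Whenever a set $R$ contains $m\ge48$ hosts, split it by Lemma 3 with $q=2$ and $h=5$, using the indicator of these hosts and the boundary weight of $R$. Each half has at most $\frac58m+6\le\frac34m$ hosts and at most $\frac58\cdot96+6+30=96$ boundary links. The boxes of these node sets are as required. □

The next lemma bounds the size of hostable sets in every box simultaneously.

**Lemma 9** *Let $\Phi=(2e^{13s+1}nM^{s-1})^{1/s}$. In both cases, distinct leaves $x_{j,i}$ can be chosen so that the following hold.*

*(a) Every hostable set has at most $\Phi$ members.*

*(b) If a hostable set $S$ lies in a box $X$ and $|S|\ge5sM\log n$, then $|S|\le\Phi\,\mu(X)^{1/s}$.*

Proof:

Fix a box $X$ and a set $S$ of $m>M$ indices. The probability that $S$ lies in $X$ is $\mu(X)^m$. Condition on this event, on the leaves chosen for $S$ being distinct, and on the sets $P_i=\{x_{j,i}:j\in S\}$. The sets $I_j$ with $j\in S$ then form a uniformly random one of the $(m!)^{s-1}$ perfect matchings of $P_1,\dots,P_s$.

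We define a *scheme* for $s$ leaf sets of a common size $r$ recursively. If $r\le M$, there is one trivial scheme. Otherwise, a scheme splits each leaf set by a simple set into a first and a second part, with the first parts of a common size $r'\in[r/4,3r/4]$. It also specifies a scheme for the first parts and one for the second parts.

Let $\Gamma(r)$ be the largest possible number of schemes. The traces of cylinders on a set of $r$ leaves are pairwise nested or disjoint, so there are fewer than $2r$ distinct non-empty traces. For $r>M$, simple sets therefore have at most $\sum_{l\le M}\binom{2r}{l}\le(2er/M)^M$ traces. Since $\ln(2ez)\le2\sqrt z$ for $z\ge1$,

$$\ln\Gamma(r)\le2s\sqrt{Mr}+\max_{r'}\big(\ln\Gamma(r')+\ln\Gamma(r-r')\big).$$

We have $\sqrt{r'}+\sqrt{r-r'}\ge\frac43\sqrt r$. Induction now gives $\ln\Gamma(r)\le12s\big(r-\frac12\sqrt{Mr}\big)$ for all $r\ge M/4$. In particular, $\Gamma(m)\le e^{12sm}$.

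If $S$ is hostable, Lemma 8 provides a scheme such that the matching joins only leaves in corresponding final parts. Final parts have at most $M$ leaves, so each scheme admits at most $M^{m(s-1)}$ such matchings. Using $m!\ge(m/e)^m$, we obtain

$$\Pr[S\text{ is hostable and lies in }X]\le\big(e^{13s}\mu(X)(M/m)^{s-1}\big)^m.$$

There are at most $(en/m)^m$ choices of $S$. Hence, if $m>M$ and $m\ge\Phi\mu(X)^{1/s}$, some hostable set of size $m$ lies in $X$ with probability at most $2^{-m}$.

Since $M\le400n$, we have $\Phi>M$. Taking the box of measure 1 shows that (a) fails with probability at most $2^{-M}$. There are at most $(6n^3+1)^{sM}\le n^{4sM}$ boxes, so (b) fails with probability at most $2n^{-sM}$. The leaves fail to be distinct with probability at most $1/4$. These probabilities sum to less than 1. □

### 1.5.3 Binary Against Ternary Trees

Lemma 9(a) suffices for the chain case. In the branching case, we show that $Y_1$ and $Y_2$ cannot be cut in nearly equal proportions for long.

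A *signed sum* is a sum in which each term is taken with sign $+$ or $-$. The measure of a simple set is a signed sum of at most $M$ cylinder measures. To see this, cancel repeated cylinders in pairs, and give each remaining cylinder the sign $(-1)^r$, where $r$ is the number of the others that contain it. Cylinder measures are powers of 2 in $Y_1$ and powers of 3 in $Y_2$.

We use the following case of Baker's bound for linear forms in logarithms (Theorem 3.1 in [2]). There is an absolute constant $\kappa>0$ such that, for $V\ge2$ and integers $(u,v)\ne(0,0)$ with $|u|,|v|\le V$,

$$|u\ln2-v\ln3|\ge V^{-\kappa}.\tag{2}$$

**Lemma 10** *For each $M\ge400$, there are an integer $\ell\le2^{O(M)}$ and a number $\eta$ with $2^{-O(M)}\le\eta\le1/20$ that have the following property. Let $y_0,\dots,y_\ell$ be positive signed sums of at most $M$ integer powers of 2. Let $z_0,\dots,z_\ell$ be positive signed sums of at most $M$ integer powers of 3. Let $p_1,\dots,p_\ell\in[1/4,3/4]$. Then, for some $j$, one of $y_j/y_{j-1}$ and $z_j/z_{j-1}$ differs from $p_j$ by more than $\eta$.*

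Proof:

Fix a positive integer $\lambda$ with $2^\lambda>8\cdot12^\kappa(20\lambda)^{2\kappa}$. Put

$$H=\lambda M,\qquad K=(20\lambda)^M,\qquad\ell=4K^2,\qquad\eta=\frac{(3\ell)^{-\kappa}}{20\ell}.$$

The choice of $\lambda$ ensures that $4M2^{-H}<\frac12(3\ell)^{-\kappa}$.

Write $y_j=2^{-u_j}\xi_j$ and $z_j=3^{-v_j}\zeta_j$, with integers $u_j,v_j$ and with $\xi_j\in[1,2)$ and $\zeta_j\in[1,3)$. Each $\xi_j$ and $\zeta_j$ is again a signed sum of at most $M$ powers of its base. *Truncate* it by dropping the terms with exponent below $-H$. This changes its value by at most $M2^{-H}$.

The terms with negative exponent total at most $M/2$ in absolute value. The other terms therefore sum to an integer of absolute value at most $M$. Hence, for each base, the number of possible truncated values is at most

$$(2M+1)\binom{2H+M}{M}\le2^M(3e\lambda)^M\le K.$$

Among the indices $0,4,\dots,4K^2$, two indices $j<j'$ have the same pair of truncated values. Both $|\ln(\xi_j/\xi_{j'})|$ and $|\ln(\zeta_j/\zeta_{j'})|$ are then at most $2M2^{-H}$.

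Suppose that the conclusion fails. All consecutive ratios lie in $[1/5,4/5]$, and at each step the logarithms of the two ratios differ by at most $10\eta$. Put $u=u_{j'}-u_j$ and $v=v_{j'}-v_j$. Since $j'-j\ge4$, both $y_j/y_{j'}$ and $z_j/z_{j'}$ lie in $(2,5^\ell]$. Hence $1\le u\le3\ell$ and $0\le v\le3\ell$. Comparing the logarithms of these two quotients gives

$$|u\ln2-v\ln3|\le10\ell\eta+4M2^{-H}<(3\ell)^{-\kappa},$$

which contradicts (2). □

The following theorem says that Theorem 5 is optimal, including the exponential form of the correction to its exponent.

**Theorem 11** *For $W_0\le W\le n$, there is an MSBN over binary variables, whose DAG is a tree, with the following property. One agent has a local graph with a JT of width 2, has $n$ adjacent agents with d-sepsets of $s$ variables, and needs at least*

$$c\,(n/W)^{1-1/s+2^{-CW}}$$

*JTs in every bank of width at most $W$. If the JT of width 2 is required to be a chain, the same holds with the bound $c(n/W)^{1-1/s}$.*

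Proof:

Choose the leaves by Lemma 9. The hostable sets defined by the members of a bank cover $\{1,\dots,n\}$. The bank therefore has at least $n/\Phi\ge c(n/W)^{1-1/s}$ members. This proves the chain case. It also proves the branching case when $2^{CW}\ge\log n$, since then $(n/W)^{2^{-CW}}\le2$.

Now consider the branching case with $2^{CW}<\log n$. By taking $C$ large, we ensure that $W\le\log\log n$ and that $n$ is large enough for $n^{1/(4s)}\ge5sM\log n$. Take $\ell$ and $\eta$ from Lemma 10, and put $\varepsilon=\eta^2/(4s^2\ell)$. For large $C$, we have $\varepsilon\ge2^{-CW}$. We show that every hostable set $S$ satisfies

$$|S|\le e\,\Phi\,n^{-\varepsilon}.\tag{3}$$

If $|S|<n^{1/(2s)}$, this follows from $\Phi\ge n^{1/s}$ and $\varepsilon\le1/(2s)$. Otherwise, take the tree of Lemma 8 and define the *density* of a node $v$ as

$$d(v)=|S_v|\,/\,\mu(X^v)^{1/s}.$$

The root has density $|S|$. For a node $v$ with children $u,u'$, put $p=|S_u|/|S_v|$ and $a_i=\mu_i(X_i^u)/\mu_i(X_i^v)$. Then $p\in[1/4,3/4]$ and $0<a_i<1$. By Pinsker's inequality,

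$$p\ln\frac{d(u)}{d(v)}+(1-p)\ln\frac{d(u')}{d(v)}=\frac1s\sum_i\left(p\ln\frac p{a_i}+(1-p)\ln\frac{1-p}{1-a_i}\right)\ge\frac2s\sum_i(p-a_i)^2.$$

The right-hand side is unchanged when the children are exchanged. Moving to the denser child increases $\ln d$ by at least this amount.

Make $\lfloor(\log n)/(8s)\rfloor$ such moves from the root. Each move retains at least a quarter of the indices. Hence every node visited has at least $n^{1/(4s)}\ge48$ indices, and all moves are possible.

The density never decreases along this path. Apply Lemma 10 to the numbers $\mu_1(X_1^v)$ and $\mu_2(X_2^v)$ over any $\ell$ consecutive moves. At one of these moves, $|p-a_1|>\eta$ or $|p-a_2|>\eta$, so $\ln d$ increases by at least $2\eta^2/s$. The last node $v$ therefore satisfies

$$\ln d(v)\ge\ln|S|+\frac{2\eta^2}s\left(\frac{\log n}{8s\ell}-1\right)\ge\ln|S|+\varepsilon\ln n-1.$$

On the other hand, $S_v$ is hostable, lies in $X^v$, and has at least $5sM\log n$ members. Lemma 9(b) gives $d(v)\le\Phi$, and (3) follows. Every bank thus has at least $n^{1+\varepsilon}/(e\Phi)\ge c(n/W)^{1-1/s+\varepsilon}$ members. □

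### 1.5.4 The Tradeoff

The following corollary restates the bounds for a given number of JTs.

**Corollary 12** *Fix $s,w\ge2$. Let $W(n,t)$ be the least $W$ such that every agent whose local graph has a JT of width at most $w$, and which has $n$ outgoing linkages of at most $s$ variables, has a bank of at most $t$ JTs of width at most $W$. For $n\ge4$ and $1\le t\le n^{1-1/s}$,*

$$W(n,t)=\Theta\!\left(\frac n{t^{s/(s-1)}}+\log\log n\right).$$

*If the JT of width at most $w$ is required to be a chain, the value is $\Theta(n/t^{s/(s-1)})$.*

Proof:

Put $r=n/t^{s/(s-1)}\ge1$. For the upper bound, take $W=\lceil K(r+\log\log n)\rceil$ with a large constant $K$. If $W>n$, add the variables of all linkages to every cluster of $T$. This gives one JT of width at most $w+sn=O(W)$. Otherwise, $n^{2^{-cW}}\le2$, and Theorem 5 gives at most $2CK^{-(1-1/s)}t\le t$ JTs.

For the lower bound, put $W=\max(W(n,t),W_0)$. We may assume $W\le n$. Theorem 11 gives $t\ge c(n/W)^{1-1/s}$, and hence $W=\Omega(r)$. Together with $t\le n^{1-1/s}$, it also gives $n^{2^{-CW}}\le W^2/c$. Thus $\log n\le2^{CW}\log(W^2/c)$, and $W=\Omega(\log\log n)$.

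For chains, use the chain bounds of the two theorems and omit the terms in $\log\log n$. □

## 1.6 Remarks

We determined, for bounded local treewidth and bounded linkage size, how the worst-case cluster size falls as an agent keeps more local JTs. For $n$ single-linkage interfaces over binary variables, one JT may need a cluster with $2^{\Omega(n)}$ configurations. One JT per interface needs $O(n|N|)$ table entries in total. A bank of $n^{1-1/s}$ JTs needs only $n^{1-1/s}|N|(\log n)^{O(1)}$ entries, since a JT has at most $|N|$ maximal clusters.

The saving depends on lazy messages. If an agent receives a full table over every outgoing linkage, these linkages are complete in $G$ and one JT suffices. Several JTs help when incoming messages are factorized more finely than outgoing ones.

Our lower bounds concern the width of compiled JTs that cover the subdomain and host the linkages. They are not lower bounds on inference time. In particular, they do not apply to methods that carry query variables through a JT at run time [8]. The constants in our construction are large, and its practical value has not been tested. We leave open whether the factor $\log k$ in Theorem 7 is necessary, and whether that theorem extends to linkage trees that do not follow a common JT.
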